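# Kernels enforcing path properties of random fields: From composition operators to convex Borel constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which convex Borel properties of the paths of a centered random field follow from its covariance kernel alone. The largest probability of failure among all fields with a given kernel is shown to be an infimum of traces over the Hilbert balls inscribed in the property. In particular, the property holds for all these fields if and only if it holds throughout a reproducing kernel Hilbert space dominating the kernel in the nuclear sense. Arbitrary index sets are covered through their countable subsets. As a consequence, the invariance criterion of Ginsbourger, Durrande and Roustant extends from combinations of composition operators to every measurable linear operator whose domain is enforced by the kernel. Applications to additive kernels and Kriging errors are given.

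## 1 Introduction

The covariance kernel is the usual vehicle for prior information in a Random Field (RF) model, and Kriging uses nothing else beyond the mean. It is therefore natural to ask what a kernel says about the paths when no distribution is assumed. Throughout, $D$ is a non-empty set, a *kernel* is a symmetric positive semi-definite function, and a *$k$-field* is a centered square-integrable RF with covariance kernel $k$, on any probability space. For a *combination of composition operators* $T(f)=\sum_{i=1}^n\alpha_i\,f\circ v_i$, where $\alpha_i\in\mathbb R$ and $v_i:D\to D$, Ginsbourger, Durrande and Roustant [4, Proposition 3] proved the following.

**Proposition 1.** *A $k$-field $Z$ satisfies $\mathbb P(Z_x=T(Z)_x)=1$ for all $x\in D$ if and only if $T(k(\cdot,x'))=k(\cdot,x')$ for all $x'\in D$.*

This criterion was carried over in [5] to operators defined by signed measures, and to further operators for Gaussian fields. Distributional linear PDEs are treated in [6], and covariance formulae for closed operators are proved in [11] under moment conditions.

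A second line of work concerns regularity. Let $H_k$ be the Reproducing Kernel Hilbert Space (RKHS) of $k$. Write $r\gg k$ (*nuclear dominance*) when $H_k\subset H_r$ with a Hilbert–Schmidt inclusion. In that case, set $\operatorname{tr}(k|r):=\sum_n\|e_n\|_r^2$, where $(e_n)$ is an orthonormal basis of $H_k$. Extending a theorem of Driscoll [3], Lukić and Beder [9] obtained:

**Proposition 2.** *If $r\gg k$, every $k$-field has a version with paths in $H_r$. Otherwise, the Gaussian $k$-field has no such version.*

The Gaussian statement is extended to separable Banach function spaces in [7], and the existence of a dominating $r$ is studied in [13].

Which other properties can a kernel impose on all of its fields? Our main result, Proposition 4, shows that nuclear dominance accounts for all the convex Borel ones, and it gives the exact worst-case probability of those that are not imposed. For $A\subset\mathbb R^D$, define

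$$\tau_k(A):=\inf\Big\{\operatorname{tr}(k|r)+\|c\|_r^2\ :\ r\gg k,\ c\in H_r,\ \{f\in H_r:\|f-c\|_r<1\}\subset A\Big\},\tag{1}$$

with $\inf\emptyset=\infty$. When $D$ is countable, the result states that for every convex Borel set $A$,

$$\sup_{Z\ k\text{-field}}\mathbb P(Z\notin A)=\min\{1,\tau_k(A)\}.\tag{2}$$

Two special cases are classical. For finite $D$, Eq. 2 is the duality behind the sharp multivariate Chebyshev inequalities [10, 14]. For a separable Banach function space $A$, the qualitative criterion is essentially contained in the theory of 2-summing and 2-radonifying operators of Pietsch and Schwartz [2, 12]. The new point is that $A$ may be any convex Borel set in infinite dimension. It need not be closed or come from a norm or an operator.

Section 2 sets up the framework and Section 3 proves the main result. Proposition 1 is extended to measurable operators in Section 4, and Section 5 deals with additive kernels and Kriging.

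We use the standard descriptions of restrictions and sums of RKHSs [1], and three facts from [8, Theorems 13.7, 15.1 and 9.10]:

- **(F1)** A non-empty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$.
- **(F2)** An injective Borel map between standard Borel spaces sends Borel sets to Borel sets.
- **(F3)** A Borel linear form on a separable Hilbert space is continuous.

## 2 Path properties and enlargements of the RKHS

### 2.1 Admissible properties

A path property is identified with a set $A\subset\mathbb R^D$. Restriction to $S\subset D$ is denoted by a subscript, so that $A_S=\{f_S:f\in A\}$. For countable $S$, the space $\mathbb R^S$ is Polish for pointwise convergence.

**Definition 1.** Let $\mathcal S(A)$ be the family of non-empty countable sets $S\subset D$ such that $A_S$ is Borel. The set $A$ is *admissible* if every countable subset of $D$ is contained in a member of $\mathcal S(A)$. We then put

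$$\mathbb P^*(Z\in A):=\inf_{S\in\mathcal S(A)}\mathbb P(Z_S\in A_S),\qquad p_k(A):=\inf_{Z\ k\text{-field}}\mathbb P^*(Z\in A),$$

and say that $k$ *enforces* $A$ when $p_k(A)=1$.

*Remark 1.* The probability $\mathbb P(Z_S\in A_S)$ does not increase when $S$ grows. Since a measurable subset of $\mathbb R^D$ depends on countably many coordinates, $\mathbb P^*(Z\in A)$ is the outer measure of $A$ for the law of $Z$. When it equals one, this law induces a probability on $A$. Hence $k$ enforces $A$ exactly when every $k$-field has a version (an RF with the same finite-dimensional laws) with all its paths in $A$.

*Example 1.* The following sets are admissible.

(a) Borel sets, when $D$ is countable. Then $\mathbb P^*$ is the ordinary probability.

(b) For any $D$, the common null space $V$ of a linear space $N$ of finite combinations of evaluations. Indeed, by extension of linear forms, $V_S$ is the common null space of the elements of $N$ supported by $S$, so it is closed. This covers $\mathbb R^D$ and the invariances of Proposition 1.

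(c) Borel subsets of $C(D)$, for $D$ compact metric. By (F2), every countable dense $S$ belongs to $\mathcal S(A)$. This covers bounds, monotonicity, smoothness, analyticity and differentiability almost everywhere.

### 2.2 Dominating kernels and trace class forms

In this subsection and in Section 3.1, $D$ is countable. We write $H:=H_k$, a separable Hilbert space. Let $L$ be the space of finite combinations of evaluations $\ell(f)=\sum_xa_xf(x)$. Set $h_\ell:=\sum_xa_xk(\cdot,x)$ and $|\ell|:=\|h_\ell\|_H$, so that $\ell(h)=\langle h,h_\ell\rangle$ for $h\in H$. An RF $Z$ is a $k$-field if and only if

$$\forall(\alpha,\ell)\in\mathbb R\times L,\quad \mathbb E(\alpha+\ell(Z))^2=\alpha^2+|\ell|^2.\tag{3}$$

We first recall a quantitative form of the first half of Proposition 2.

**Lemma 1.** *If $r\gg k$ and $Z$ is a $k$-field, then $Z\in H_r$ almost surely, and $\mathbb E\|Z-c\|_r^2=\operatorname{tr}(k|r)+\|c\|_r^2$ for all $c\in H_r$.*

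*Proof.* Let $\Psi:H\to L^2(\mathbb P)$ be the linear isometry sending $k(\cdot,x)$ to $Z_x$. The terms of $\sum_n\Psi(e_n)e_n$ are centered and orthogonal in $L^2(\mathbb P;H_r)$, with squared norms $\|e_n\|_r^2$. The series thus converges to a centered element of squared norm $\operatorname{tr}(k|r)$. Its value at $x$ is $\Psi(\sum_ne_n(x)e_n)=Z_x$ almost surely, and $D$ is countable. ∎

**Definition 2.** A *trace class form* on a Hilbert space is a map $q(h)=\langle\Lambda h,h\rangle$, with $\Lambda$ a positive trace class operator, and $\operatorname{tr}q:=\operatorname{tr}\Lambda$. We denote by $\mathcal Q$ the set of these forms on $H$, and write $q\preceq q'$ if $q\le Mq'$ for some constant $M$.

Fix weights $w_x>0$ with $\sum_xw_xk(x,x)<\infty$. Then $q_0(h):=\sum_xw_xh(x)^2$ belongs to $\mathcal Q$. Let $\mathcal Q_0:=\{q\in\mathcal Q:q_0\preceq q\}$.

For $q\in\mathcal Q_0$, $\sqrt q$ is a norm on $H$ for which the evaluations are continuous. Let $E_q$ be the completion of $H$ for this norm. It is a separable Hilbert space, in which every dense subset of $H$ is dense. The inclusion $H\subset\mathbb R^D$ extends to a continuous linear map $J_q:E_q\to\mathbb R^D$, which may fail to be injective.

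*Remark 2.* With the quotient norm, $J_q(E_q)$ is an RKHS $H_r$. The map $J_q:E_q\to H_r$ is a contraction and sends each open ball onto an open ball of the same radius. In particular, $r\gg k$ and $\operatorname{tr}(k|r)\le\operatorname{tr}q$.

**Definition 3.** A subset of $\mathcal Q_0$ is *cofinal* if, for every $q\in\mathcal Q$, it contains some $q'\succeq q$.

**Lemma 2.** *If a countable union of sets $\mathcal K_n\subset\mathcal Q_0$ is cofinal, then one of them is cofinal.*

*Proof.* Otherwise, choose for each $n\ge1$ a form $q_n$ dominated by no member of $\mathcal K_n$. The form $\sum_{n\ge1}2^{-n}q_n/(1+\operatorname{tr}q_n)$ belongs to $\mathcal Q$ and is dominated by no member of the union. ∎

## 3 Kernels enforcing a convex property

### 3.1 Building fields that avoid a convex set

The next lemma is a separation argument of the kind used for Pietsch's domination theorem [2].

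**Lemma 3.** *Let $Y$ be a subset of a Hilbert space $K$ and let $t>0$. At least one of the following holds:*

*(i) some finitely supported probability $\nu$ on $Y$ satisfies $\int\langle y,h\rangle^2d\nu(y)\le t\|h\|^2$ for all $h\in K$;*

*(ii) some trace class form $q$ on $K$ satisfies $\operatorname{tr}q\le1$ and $q\ge t$ on $Y$.*

*Proof.* If $Y$ is empty, (ii) holds. Assume that $Y\neq\emptyset$ and that (i) fails. In the Banach space of compact self-adjoint operators, the convex hull of $\{y\otimes y:y\in Y\}$ then misses the open ball of center $0$ and radius $t$. By the Hahn–Banach theorem and trace duality, there is a self-adjoint $\Lambda$ of trace norm one with $\langle\Lambda y,y\rangle\ge t$ on $Y$. The form of $|\Lambda|$ satisfies (ii). ∎

**Lemma 4.** *Let $t\in(0,1)$, and let $W$ be an RF such that $t\,\mathbb E(\alpha+\ell(W))^2\le\alpha^2+|\ell|^2$ on $\mathbb R\times L$. Then there is a $k$-field $Z$ with $\mathbb P(Z\in B)\ge t\,\mathbb P(W\in B)$ for all Borel sets $B$.*

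*Proof.* The quadratic form

$$b(\alpha,\ell):=\frac{\alpha^2+|\ell|^2-t\,\mathbb E(\alpha+\ell(W))^2}{1-t}$$

is non-negative, and $b(1,0)=1$. Completing the square gives $b(\alpha,\ell)=(\alpha+m(\ell))^2+\gamma(\ell)$, with $m$ linear and $\gamma$ a non-negative quadratic form. Let $G$ be a Gaussian RF such that $\ell(G)$ has mean $m(\ell)$ and variance $\gamma(\ell)$. Using an independent coin, set $Z=W$ with probability $t$ and $Z=G$ otherwise. Then Eq. 3 holds. ∎

We now come to the key step. Its proof borrows two standard devices of descriptive set theory [8]: Pettis' category argument, and the pruning of a Souslin scheme. They are used here to construct a Markov chain whose increments have small covariance.

**Proposition 3.** *Let $A\subset\mathbb R^D$ be convex and Borel. At least one of the following holds:*

*(i) for some $q\in\mathcal Q_0$, $J_q^{-1}(A)$ is a neighbourhood of $0$ in $E_q$;*

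*(ii) for every $\delta>0$, there is an RF $W$ with no path in $A$ such that $\mathbb E\,\ell(W)^2\le\delta^2|\ell|^2$ for all $\ell\in L$.*

*Proof.* Assume that (i) fails, and set $B:=\mathbb R^D\setminus A$. Call a subset of $E_q$ *thick at $y$* if its intersection with every neighbourhood of $y$ is non-meagre.

*Step 1: for every $q\in\mathcal Q_0$, $J_q^{-1}(B)$ is thick at $0$.* Suppose that it is meagre in an open ball $U$ centered at $0$, and let $u\in U$. The vectors $v$ with $u\pm v\in U$ form a non-empty open set. Those for which $u+v$ or $u-v$ lies in $J_q^{-1}(B)$ form a meagre subset of it. By Baire's theorem, $J_q(u+v)$ and $J_q(u-v)$ both lie in $A$ for some $v$, so $J_qu\in A$ by convexity. Thus $U\subset J_q^{-1}(A)$, which is (i).

In particular, $B\neq\emptyset$. By (F1), $B=\pi(\mathbb N^{\mathbb N})$ with $\pi$ continuous. For a finite sequence $s$ of integers, let $B_s$ be the image under $\pi$ of the sequences starting with $s$. Then $B_\emptyset=B$ and $B_s=\bigcup_nB_{sn}$, where $sn$ is $s$ followed by $n$.

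Fix a countable dense set $H_0\subset H$ containing $0$. A pair $(y,s)$ with $y\in H_0$ is called *good* if the set

$$\mathcal K(y,s):=\{q\in\mathcal Q_0:\ J_q^{-1}(B_s)\text{ is thick at }y\}$$

is cofinal. By Step 1, $(0,\emptyset)$ is good. If $(y,s)$ is good, the continuity of the maps $J_q$ shows that $y$ lies in the closure of $B_s$ in $\mathbb R^D$.

*Step 2: if $(y,s)$ is good, $q\in\mathcal Q$ and $\eta>0$, then there is a good pair $(y',sn)$ with $q(y'-y)<\eta$.* The set $\mathcal K':=\{q'\in\mathcal K(y,s):q'\succeq q\}$ is cofinal, since a form dominating $q+q''$ dominates both $q$ and $q''$.

Fix $q'\in\mathcal K'$. There is an open ball $U$ of $E_{q'}$, centered at $y$, such that $q(h-y)<\eta$ for all $h\in U\cap H$. As $U\cap J_{q'}^{-1}(B_s)$ is non-meagre, so is $M:=U\cap J_{q'}^{-1}(B_{sn})$ for some $n$.

Let $O$ be the union of the open subsets of $E_{q'}$ in which $M$ is meagre. By separability, $M\cap O$ is meagre. If $O$ were dense in $U$, then $U\setminus O$ would be nowhere dense and $M$ would be meagre. So the open set $U\setminus\overline O$ is non-empty, and it contains some $y'\in H_0$. Since $y'\notin O$, the set $M$ is thick at $y'$. We have shown that

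$$\mathcal K'\subset\bigcup\big\{\mathcal K(y',sn):\ n\in\mathbb N,\ y'\in H_0,\ q(y'-y)<\eta\big\}.$$

This union is countable, so Lemma 2 gives the required pair.

*Step 3: construction of $W$.* Let $(y,s)$ be good, with $s$ of length $j$. Apply Lemma 3 in $H$, with $t=\delta^24^{-j-1}$, to the set of increments $y'-y$ such that $(y',sn)$ is good for some $n$. Step 2 excludes the second alternative. Hence there is a finitely supported probability on the good pairs $(y',sn)$ under which

$$\forall h\in H,\quad\mathbb E\langle y'-y,h\rangle^2\le\delta^24^{-j-1}\|h\|^2.$$

Use these probabilities as the transitions of a Markov chain $(Y_j,s_j)_{j\ge0}$ on the countable set of good pairs, started at $(0,\emptyset)$. Minkowski's inequality with $h=h_\ell$ gives, for all $j$,

$$\big(\mathbb E\,\ell(Y_j)^2\big)^{1/2}\le\sum_{i\ge0}\delta\,2^{-i-1}|\ell|=\delta|\ell|.\tag{4}$$

The $s_j$ are the initial segments of a random sequence $\sigma\in\mathbb N^{\mathbb N}$. Put $W:=\pi(\sigma)$, which always lies in $B$. Both $W$ and $Y_j$ belong to the closure of $B_{s_j}$. By continuity of $\pi$ at $\sigma$, the diameter of this set, for a compatible metric on $\mathbb R^D$, tends to zero. So $Y_j\to W$ pointwise, and Fatou's lemma applied to Eq. 4 gives (ii). ∎

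### 3.2 Characterization and worst-case probability

**Proposition 4 (Main result).** *Let $k$ be a kernel on an arbitrary set $D$, and let $A\subset\mathbb R^D$ be convex and admissible.*

*(a) The worst-case probability of failure is*

$$\boxed{\,1-p_k(A)=\min\Big\{1,\ \sup_{S\in\mathcal S(A)}\tau_{k_S}(A_S)\Big\}\,}\tag{5}$$

*(b) The kernel $k$ enforces $A$* ***if and only if****, for every $S\in\mathcal S(A)$, there is a kernel $r\gg k_S$ on $S$ with $H_r\subset A_S$.*

*(c) If $A$ is a linear space not enforced by $k$, then some $k$-field satisfies $\mathbb P^*(Z\in A)=0$.*

*In (a) and (b), the family $\mathcal S(A)$ may be replaced by the single set $S=D$ in two cases: when $D$ is countable, and when $D$ is compact metric, $k$ is continuous and $A$ is a Borel subset of $C(D)$.*

*Proof.* In Steps 1 to 4, $D$ is countable, so that $A$ is Borel, and we prove the statements with $S=D$. Set $p:=1-p_k(A)=\sup_Z\mathbb P(Z\notin A)$.

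*Step 1: upper bound in (a).* For $(r,c)$ as in Eq. 1, Lemma 1 and Markov's inequality give

$$\mathbb P(Z\notin A)\le\mathbb P(\|Z-c\|_r\ge1)\le\operatorname{tr}(k|r)+\|c\|_r^2.$$

Hence $p\le\min\{1,\tau_k(A)\}$.

*Step 2: lower bound in (a).* We may assume that $p<1$. It suffices to show that $\tau_k(A)\le t$ for each $t\in(p,1)$.

Choose $\delta>0$ with $t(1+\delta^2)=1$. A field $W$ as in Proposition 3(ii) would satisfy

$$\mathbb E(\alpha+\ell(W))^2\le(|\alpha|+\delta|\ell|)^2\le(1+\delta^2)(\alpha^2+|\ell|^2),$$

and Lemma 4 would give $p\ge t$. So there is $q_1\in\mathcal Q_0$ such that $J_{q_1}^{-1}(A)$ is a neighbourhood of $0$.

Next, apply Lemma 3 in $\mathbb R\oplus H$ to the set $\{(1,y):y\in H\setminus A\}$, with threshold $1/t$. The first alternative would provide an RF with values in $H\setminus A$ satisfying the assumption of Lemma 4, and again $p\ge t$. So the second holds. After multiplication by $t$, it gives a trace class form $Q$ on $\mathbb R\oplus H$ with

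$$\operatorname{tr}Q\le t,\qquad Q(1,y)\ge1\quad\text{for all }y\in H\setminus A.\tag{6}$$

Take $\varepsilon>0$ so small that $t_\varepsilon:=\operatorname{tr}Q+\varepsilon\operatorname{tr}q_1<1$, and put $q(h):=Q(0,h)+\varepsilon q_1(h)$. Then $q\in\mathcal Q_0$. Write

$$Q(1,h)=Q(1,0)-2\lambda(h)+Q(0,h),$$

with $\lambda$ linear. The Cauchy–Schwarz inequality gives $\lambda(h)^2\le Q(1,0)\,q(h)$. Thus $\lambda=\langle u,\cdot\rangle_{E_q}$ for some $u\in E_q$ with $\beta:=Q(1,0)-\|u\|_{E_q}^2\ge0$. It follows that

$$Q(1,h)+\varepsilon q_1(h)=\|h-u\|_{E_q}^2+\beta,\qquad\beta+\|u\|_{E_q}^2+\operatorname{tr}q=t_\varepsilon.\tag{7}$$

In particular, $\beta<1$. Let $O$ be the open ball of $E_q$ with center $u$ and radius $\sqrt{1-\beta}$, and let $A':=J_q^{-1}(A)$. By Eqs. 6 and 7, $O\cap H\subset A'$, so $O$ is contained in the closure of $A'$.

Since $q\ge\varepsilon q_1$, the identity of $H$ extends to a continuous linear map $I:E_q\to E_{q_1}$, and $J_q=J_{q_1}I$. Therefore $A'$ is a neighbourhood of $0$. A convex set with non-empty interior has the same interior as its closure, so $O\subset A'$.

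Let $H_r$ be $J_q(E_q)$ with its quotient norm divided by $\sqrt{1-\beta}$, and let $c:=J_qu$. By Remark 2, the open unit ball of $H_r$ around $c$ is $J_q(O)\subset A$. Moreover, by Eq. 7,

$$\operatorname{tr}(k|r)+\|c\|_r^2\le\frac{\operatorname{tr}q+\|u\|_{E_q}^2}{1-\beta}=\frac{t_\varepsilon-\beta}{1-\beta}\le t_\varepsilon.$$

Letting $\varepsilon\to0$ gives $\tau_k(A)\le t$.

*Step 3: proof of (b).* $\Leftarrow$: this follows from Lemma 1.

$\Rightarrow$: by (a), for each $n\ge1$ there is a pair $(r_n,c_n)$ as in Eq. 1 with $\operatorname{tr}(k|r_n)+\|c_n\|_{r_n}^2\le4^{-n}$. Then $A$ contains every $f\in H_{r_n}$ with $\|f\|_{r_n}<1/2$. Consider the functions $f\in\bigcap_nH_{r_n}$ such that

$$\|f\|_r^2:=\sum_n\|f\|_{r_n}^2<\infty.$$

They form an RKHS $H_r$, namely the diagonal of the Hilbert sum of the $H_{r_n}$, which is closed. We have $r\gg k$, because $\sum_n\operatorname{tr}(k|r_n)<\infty$. Each $f\in H_r$ satisfies $\|f\|_{r_n}\to0$, hence lies in $A$.

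*Step 4: proof of (c).* For a linear $A$, Proposition 3(i) would give $J_q(E_q)\subset A$, and $k$ would enforce $A$ by Remark 2 and Lemma 1. So there is a field $W$ as in Proposition 3(ii) with $\delta=1$. Then $k'(x,x'):=k(x,x')-\mathbb E(W_xW_{x'})$ is a kernel.

Take a Gaussian $k'$-field $G$ and a standard normal variable $\xi$, with $W,G,\xi$ independent. Then $Z:=\xi W+G$ is a $k$-field. Given $W\notin A$ and $G$, at most one value of $\xi$ puts $Z$ in $A$. Thus $\mathbb P(Z\in A)=0$.

*Step 5: arbitrary $D$.* Every $k_S$-field $Z'$ extends to a $k$-field. Indeed, let $P$ be the orthogonal projection of $H_k$ onto the closed span of $\{k(\cdot,x):x\in S\}$, and let $\Psi$ be the isometry on this span sending $k(\cdot,x)$ to $Z'_x$. Set

$$Z_x:=\Psi(Pk(\cdot,x))+G_x,$$

where $G$ is an independent centered Gaussian RF with kernel $\langle(\mathrm{Id}-P)k(\cdot,x),k(\cdot,x')\rangle$. Then $Z$ is a $k$-field and $Z_S=Z'$ almost surely. Consequently,

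$$p_k(A)=\inf_{S\in\mathcal S(A)}p_{k_S}(A_S).\tag{8}$$

Statements (a), (b) and (c) follow by applying the countable case to the convex Borel sets $A_S$.

*Step 6: the continuous case.* By Remark 1, only dense sets $S$ are needed in Eq. 8. For such an $S$, restriction is an isometry from any RKHS of continuous functions onto the restricted RKHS. This applies to $H_k$, and to every $H_r$ having a ball inside $A$.

Conversely, if an RKHS on $S$ has a ball inside $A_S$, each of its elements extends uniquely to a continuous function on $D$. Evaluation at $x\in D$ is a pointwise limit of evaluations at points of $S$, so it is continuous by the Banach–Steinhaus theorem. The extensions thus form an isometric RKHS on $D$. Finally, a continuous $f$ lies in $A$ if and only if $f_S\in A_S$. Hence $\tau_{k_S}(A_S)=\tau_k(A)$, and the condition in (b) is the same on $S$ as on $D$. ∎

*Remark 3 (Convexity cannot be dropped).* Let $D=\mathbb N$ and $k(x,x')=\mathbf 1_{x=x'}$. By Fatou's lemma, $k$ enforces the Borel set $A=\{f:\liminf_n|f(n)|<\infty\}$. Given $r\gg k$, choose $a_n\to\infty$ with $\sum_na_n^2\|\mathbf 1_{\{n\}}\|_r^2<\infty$. With independent random signs, $\sum_n\pm a_n\mathbf 1_{\{n\}}$ converges in $L^2(\mathbb P;H_r)$, and its sum is almost surely outside $A$. So $A$ contains no such $H_r$.

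## 4 Invariance under measurable linear operators

We can now remove the structural assumption on $T$ in Proposition 1. Given a linear space $F\subset\mathbb R^D$, a linear map $T:F\to\mathbb R^D$ is called *measurable* if each $f\mapsto T(f)(x)$ is measurable for the $\sigma$-algebra generated on $F$ by the evaluations.

**Proposition 5.** *Let $F$ be an admissible linear space which is enforced by $k$ and contains the functions $k(\cdot,x')$. Let $T:F\to\mathbb R^D$ be linear and measurable, and let $Z$ be a $k$-field with paths in $F$. Then each $T(Z)_x$ belongs to the closed span of the variables $Z_{x'}$ in $L^2(\mathbb P)$, and*

$$\operatorname{cov}(T(Z)_x,Z_{x'})=T(k(\cdot,x'))(x).\tag{9}$$

*Moreover, $\mathbb P(Z_x=T(Z)_x)=1$ for all $x$* ***if and only if*** *$T(k(\cdot,x'))=k(\cdot,x')$ for all $x'$.*

*Proof.* Fix $x$. By measurability and admissibility, there are $S\in\mathcal S(F)$ and a Borel map $g:\mathbb R^S\to\mathbb R$ such that $T(f)(x)=g(f_S)$ for all $f\in F$. The map $g$ is linear on $F_S$. Proposition 4(b) gives $r\gg k_S$ with $H_r\subset F_S$, and $g$ is continuous on $H_r$ by (F3).

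The evaluations span a dense subspace of the dual of $H_r$. So there are finite combinations $\ell_n$ of evaluations at points of $S$ converging to $g$ in dual norm. By Lemma 1,

$$\mathbb E\big(\ell_n(Z)-T(Z)_x\big)^2\le\|\ell_n-g\|^2\operatorname{tr}(k_S|r)\longrightarrow0.$$

For any $x'\in D$, the restriction of $k(\cdot,x')$ to $S$ lies in $H_{k_S}\subset H_r$. Hence $\operatorname{cov}(\ell_n(Z),Z_{x'})=\ell_n(k(\cdot,x'))$ tends to $T(k(\cdot,x'))(x)$, which proves Eq. 9.

Finally, $T(Z)_x-Z_x$ belongs to the closed span of the $Z_{x'}$. It vanishes almost surely if and only if it is orthogonal to all of them, and Eq. 9 concludes. ∎

*Remark 4.* Proposition 1 is the case where $F=\mathbb R^D$, a space enforced by every kernel, and $T$ is a combination of composition operators. Proposition 5 requires no continuity or closedness of $T$, no integrability of $T(Z)$, and no Gaussianity. Its hypothesis bears on the domain of $T$, whereas those of [5, 6, 11] bear on the operator and on the individual field. Those results therefore remain useful when the domain is not enforced.

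*Example 2 (The assumption on the domain cannot be dropped).* On $[0,1]$, let $F$ consist of the sums of a continuous function and a right-continuous step function vanishing at $0$. Let $T(f)$ be the continuous part of $f$. Applying (F2) to this parametrization shows that $F$ is admissible and $T$ is measurable. For $k(x,x')=\min(x,x')$, every $k(\cdot,x')$ is fixed by $T$. However, the compensated Poisson process $Z_x=N_x-x$ is a $k$-field with paths in $F$, and $T(Z)_x=-x$.

When nothing is known in advance about the paths, testing the functions $k(\cdot,x')$ works only for properties of the type considered in [4].

**Corollary 1.** *Let $D$ be countable and let $V\subset\mathbb R^D$ be a Borel linear space. The following are equivalent:*

*(i) $V$ is enforced by every kernel $k$ such that $k(\cdot,x')\in V$ for all $x'$;*

*(ii) $V$ is closed;*

*(iii) $V$ is the set of common fixed points of a family of combinations of composition operators.*

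*Proof.* Clearly (iii) implies (ii). Conversely, by the Hahn–Banach theorem, a closed $V$ is defined by equations $\sum_ia_if(x_i)=0$. Each of them reads $T(f)=f$ for $T(f):=f+\sum_ia_if\circ v_i$, with $v_i$ constant equal to $x_i$.

(ii) $\Rightarrow$ (i): a closed $V$ containing the $k(\cdot,x')$ contains $H_k$, hence $J_{q_0}(E_{q_0})$. Remark 2 and Lemma 1 apply.

(i) $\Rightarrow$ (ii): we may assume that $D=\{x_1,x_2,\dots\}$ is infinite. Let $g\in\overline V$. Finite-dimensional restrictions of $V$ are closed, so there are $f_n\in V$ agreeing with $g$ at $x_1,\dots,x_n$. Set $f_0:=0$ and $u_n:=2^n(f_n-f_{n-1})$. Since $u_n(x_j)=0$ for $n>j$, the kernel $k:=\sum_nu_n\otimes u_n$ is well defined, and each $k(\cdot,x_j)$ is a finite combination of the $u_n$. By (i) and Proposition 4(b), $H_k\subset V$. As $g=\sum_n2^{-n}u_n\in H_k$, we get $g\in V$. ∎

## 5 On additive kernels and Kriging errors

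In this section, $D$ is compact metric and $k$ is continuous.

*Example 3 (Isotropic and additive Matérn kernels).* Let $D=[0,1]^d$. The RKHS of the isotropic Matérn kernel $k$ of smoothness $\nu$ is the Sobolev space of order $\nu+d/2$. By [13, Theorems 1.2 and 4.1], a kernel $r\gg k$ exists if and only if $\nu>d/2$. For $\nu\le d/2$, Proposition 4 thus gives $p_k(A)=0$ for *every* convex Borel $A\subset C(D)$. This applies to the Matérn 5/2 kernel as soon as $d\ge5$.

Now let $k(x,x')=\sum_ik_i(x_i,x_i')$, with univariate Matérn kernels of smoothness $\nu>1/2$. Let $r_i$ be the kernel of the Sobolev space on $[0,1]$ of some order in $(1/2,\nu)$. Then $r_i\gg k_i$, since the orders differ by more than $1/2$. For $r(x,x'):=\sum_ir_i(x_i,x_i')$, the inclusion $H_k\subset H_r$ factors through $\bigoplus_iH_{k_i}\subset\bigoplus_iH_{r_i}$, so $r\gg k$. Hence $k$ enforces the space of continuous additive functions in every dimension.

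Let $X\subset D$ be a finite design, $K:=k(X,X)$, and $K^+$ the pseudo-inverse of $K$. The Kriging predictor and the Kriging covariance are

$$\widehat Z_x:=k(x,X)K^+Z_X,\qquad k^X(x,x'):=k(x,x')-k(x,X)K^+k(X,x').$$

**Corollary 2 (Distribution-free confidence sets).** *For every convex Borel set $A\subset C(D)$,*

$$\inf_{Z\ k\text{-field}}\mathbb P^*(Z-\widehat Z\in A)=\max\{0,\ 1-\tau_{k^X}(A)\}.$$

*Proof.* The error $Z-\widehat Z$ is a $k^X$-field. Conversely, let $R$ be a $k^X$-field and let $G$ be an independent Gaussian $k$-field. Then $Z:=R+\widehat G$ is a $k$-field with $Z_X=G_X$ almost surely, so its error is $R$. Proposition 4, applied to the continuous kernel $k^X$, concludes. ∎

*Example 4 (The IMSE criterion).* Let $\mu$ be a finite measure on $D$, $b>0$, and $A=\{f\in C(D):\int f^2d\mu\le b^2\}$. Assume that $k^X$ enforces $C(D)$.

Since $A$ is convex and symmetric, one may take $c=0$ in Eq. 1. If the open unit ball of $H_r$ lies in $A$, then $\int f^2d\mu\le b^2\|f\|_r^2$ on $H_r$. Summing over an orthonormal basis of $H_{k^X}$ bounds the Integrated Mean Squared Error:

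$$\mathrm{IMSE}(X):=\int k^X(x,x)\,d\mu(x)\le b^2\operatorname{tr}(k^X|r).$$

The worst-case coverage is therefore at most $\max\{0,1-\mathrm{IMSE}(X)/b^2\}$. Markov's inequality, applied to a continuous version of the error, shows that this is its exact value.

## 6 Concluding remarks and perspectives

The invariance criterion of [4] and the nuclear dominance condition of [9] turn out to be instances of a single characterization. A kernel enforces a convex admissible property exactly when, on countable sets of locations, the property holds throughout a dominating RKHS. The best guarantee that the kernel provides in the remaining cases is the one given by Markov's inequality in such spaces. The criterion of [4] then holds for all measurable linear operators defined on an enforced domain containing the functions $k(\cdot,x')$.

Two questions are left open. By Remark 3, non-convex properties call for a different criterion. It would also be useful to approximate $\tau_{k^X}(A)$ numerically for bound or monotonicity constraints, for instance with the semidefinite programs of [14], and to study the designs that minimize it.
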